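\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Msg}{\mathcal{U}}
\newcommand{\Keys}{\mathcal{K}}

\title{Capacities of Online Sum-Rank Jamming\\ for Growing Blocks over Every Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the capacity of two adversarial sum-rank channels over any fixed finite field. The number of blocks and the block size grow, the aspect ratio is fixed, and the number of blocks is subexponential in their side length. The encoder may use private randomness, and the error probability must vanish. If the jammer knows the message and all earlier blocks, but not the current one, then the capacity is the asymptotic sphere-packing bound of Ott, Puchinger, and Bossert. We attain it by a randomized construction with polynomial-time encoding and decoding. If the jammer also sees the current block, then the capacity is the Singleton bound, even over $\F_2$. Our decoder for this second case is not efficient.
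\end{abstract}

\section{Introduction}

The sum-rank weight of $\ell$ matrices of size $m\times\eta$ over $\Fq$ is the sum of their ranks. It comes from multishot network coding \cite{NU}, where each matrix, or block, is one use of a network and the weight counts corrupted packets. Let $m=\xi\eta$ with $\xi\ge1$, and let the error have weight at most $\rho\ell\eta$. Linearized Reed--Solomon codes correct such errors at the Singleton rate $1-2\rho$, but they need $\ell<q$ \cite{MP,MPK}. Longer codes come from algebraic curves and from concatenation \cite{BC,BBGM,LCLC}. To our knowledge, none of them is known to approach the Singleton rate for fixed $q$ and $\xi$.

Asymptotic bounds for blocks of bounded size were given in \cite{BGR}. Ott, Puchinger, and Bossert \cite{OPB} let the blocks grow. At relative distance $2\rho$, their Gilbert--Varshamov (GV) and sphere-packing (SP) bounds are
\[
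(1-2\rho)(1-2\rho/\xi)\quad\text{and}\quad(1-\rho)(1-\rho/\xi).
\]
For square blocks and $\rho=0.4$, the GV, Singleton, and SP rates are $0.04$, $0.2$, and $0.36$. These bounds therefore leave wide open how much information a long multishot transmission over a small field can carry.

A large minimum distance protects against a jammer that sees the entire codeword in advance. In a multishot transmission, however, the blocks are sent one after another. Jammers that must act online are well studied in the Hamming metric \cite{DJL,CJL} and for general channels with a fixed alphabet \cite{ZJLS}. Efficient capacity-achieving codes are known for online Hamming errors over large alphabets \cite{DJL}, and for binary errors that do not depend on the encoder's coins \cite{GS}. In the rank metric ($\ell=1$), Silva, Kschischang, and K\"otter attain the SP rate for a uniformly random error of known rank \cite{SKK}. The efficient sum-rank list decoders of \cite{SYZ} work at rates close to $1-\rho$, which the SP bound allows only for large $\xi$.

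In this paper, we show that the SP bound and the Singleton bound are both exact capacities. We fix $q$ and $\xi$ and let $\ell,\eta\to\infty$ with $\log\ell=o(\eta)$, the growth condition of the GV bound in \cite{OPB}. The encoder uses private coins. The jammer is computationally unbounded and knows the code and the message.

If the jammer adds each error block after seeing only the earlier transmitted blocks, then the capacity is $(1-\rho)(1-\rho/\xi)$. This rate is attained with polynomial-time encoding and decoding for all $\rho<1$ (Theorem~\ref{thm:main}). The code is described by polynomially many public random matrices, and almost every choice of them works. If the jammer also sees the current block, then the capacity is $\max\{0,1-2\rho\}$ (Theorems~\ref{thm:online} and \ref{thm:capacity}). Against such a jammer, the rate of linearized Reed--Solomon codes is thus available without the restriction $\ell<q$, although we decode by exhaustive search. Our codes have a small positive error probability, and we do not settle the best rate for a given minimum distance.

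The first construction uses error trapping from \cite{SKK}, randomly placed control blocks as in \cite{GS}, and a staircase of Reed--Solomon codes as in universal polar codes \cite{HU}. The difficulty is that the jammer distributes the ranks adaptively and may learn every coin once it has been used. We let each block draw its own place in the staircase, and we send the coins only after their use. The second construction follows the prefix and suffix decoding strategy of \cite{CJL}.

\section{Preliminaries}

Let $q$ be a prime power, let $m\ge\eta$ and $\ell$ be positive integers, and put $n=\ell\eta$. A word $X=(X_1,\dots,X_\ell)$ consists of blocks $X_i\in\Fq^{m\times\eta}$ and has weight $\wt(X)=\sum_i\rk X_i$. For $0\le t\le n$, we write $\Vol(t)$ for the number of words of weight at most $t$. By \cite[Lemma~1]{OPB}, there are at least $\frac14q^{r(m+\eta-r)}$ blocks of rank $r$. The number of $s$-dimensional subspaces of $\Fq^\eta$ is at most $4q^{s(\eta-s)}$ \cite{KK}.

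\begin{definition}
A \emph{code} consists of a message set $\Msg$, an encoder that maps a message and private random coins to a word, and a decoder that maps words to messages. Its \emph{rate} is $\log_q|\Msg|/(mn)$.
\end{definition}

Sender and receiver share no secret.

\begin{definition}
A \emph{jammer} knows the code and the message. It chooses an error word $E$, and the decoder receives $Y=X+E$. The jammer is
\begin{itemize}
\item \emph{online} if $E_i$ depends on $X$ only through $X_1,\dots,X_i$,
\item \emph{delayed} if $E_i$ depends on $X$ only through $X_1,\dots,X_{i-1}$.
\end{itemize}
It has \emph{budget} $t$ if always $\wt(E)\le t$. The \emph{error probability} of a code against a class of jammers is the maximum, over all messages and all jammers in the class, of the probability of wrong decoding.
\end{definition}

A jammer may use its own randomness. When we bound error probabilities from above, we condition on this randomness and treat the jammer as deterministic.

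We use two standard facts. First, the Berlekamp--Welch algorithm recovers a polynomial of degree less than $k$ in polynomial time from claimed values at distinct points, provided that
\begin{equation}\label{eq:RS}
\#\{\text{correct values}\}-\#\{\text{wrong values}\}\ge k.
\end{equation}
Second, let $V_1,\dots,V_\ell\in[0,c]$ be adapted to a filtration, and let $\mu_i$ be the conditional mean of $V_i$ given the past. By the Azuma--Hoeffding inequality,
\begin{equation}\label{eq:azuma}
P\Big(\textstyle\sum_i(V_i-\mu_i)\ge\Lambda\Big)\le e^{-2\Lambda^2/(\ell c^2)}
\end{equation}
for $\Lambda>0$, and the same bound holds for the lower tail.

For a matrix $A$, let $A^{[a]}$ be its upper left $a\times a$ submatrix. The following lemma is the basis of error trapping \cite{SKK}.

\begin{lemma}\label{lem:complete}
If $\rk A^{[a]}=\rk A$, then $A$ can be computed in polynomial time from its first $a$ rows and its first $a$ columns.
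\end{lemma}
\begin{IEEEproof}
Let $B=A^{[a]}$. Let $A_{\mathrm r}$ consist of the first $a$ rows and $A_{\mathrm c}$ of the first $a$ columns. Both have the rank of $A$, so $A=SA_{\mathrm r}=A_{\mathrm c}T$ for some $S$ and $T$. Hence $A_{\mathrm c}=SB$, $A_{\mathrm r}=BT$, and $A=SBT$. Gaussian elimination gives a matrix $B^-$ with $BB^-B=B$, and then $A_{\mathrm c}B^-A_{\mathrm r}=SBT=A$.
\end{IEEEproof}

\section{Bounds for Online and Delayed Jammers}

In this section, we check that the two upper bounds remain valid for randomized encoders. Both arguments are standard. The second one is the wait-and-attack argument of \cite{DJL}.

\subsection{Sphere-Packing Bound}

\begin{theorem}\label{thm:SP}
Let $\tau=\lfloor t/\ell\rfloor$. Against delayed jammers with budget $t$, every code has error probability at least
\[
1-\frac{q^{mn}}{|\Msg|\Vol(t)}\ \ge\ 1-\frac{4^\ell q^{\ell(m-\tau)(\eta-\tau)}}{|\Msg|}.
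\]
\end{theorem}
\begin{IEEEproof}
Let the message be uniform, and let $E$ be an independent uniform word of weight at most $t$. For each word $y$, the probability that $Y=y$ and that the message is the decoder's output on $y$ is at most $1/(|\Msg|\Vol(t))$. Summing over $y$ gives the first bound. The second follows by counting only the words whose blocks all have rank $\tau$.
\end{IEEEproof}

\subsection{Singleton Bound}

\begin{theorem}\label{thm:Singleton}
Let $\nu=\min\{\lfloor t/\eta\rfloor,\lfloor\ell/2\rfloor\}$. Against online jammers with budget $t$, every code has error probability at least
\[
\tfrac12\big(1-q^{m\eta(\ell-2\nu)}/|\Msg|\big).
\]
\end{theorem}
\begin{IEEEproof}
Let the message $u$ be uniform. The jammer leaves the first $\ell-2\nu$ blocks unchanged. It then draws a pair $(u',X')$ from the conditional distribution of $(u,X)$ given this prefix. By a fair coin it selects the first or the last $\nu$ of the remaining blocks, and on these it sets $E_i=X_i'-X_i$.

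The triples $(u,u',Y)$ and $(u',u,Y)$ have the same distribution. The decoder is therefore correct with probability at most $\frac12(1+P(u=u'))$. Summing over prefixes $x$ and messages $v$, we get
\[
P(u=u')=\sum_{x,v}P(x)P(v\mid x)^2\le\sum_x\max_vP(v,x).
\]
The last sum is at most $q^{m\eta(\ell-2\nu)}/|\Msg|$.
\end{IEEEproof}

\section{Genericity Results}

In this section, we show that codes built from random matrices attain both bounds. The gap is controlled by an integer $J\ge4$ that satisfies
\begin{equation}\label{eq:cond}
\ell\ge16J^2,\quad \eta\ge100J^2\log_2m,\quad \eta\ge2J\log_2\ell.
\end{equation}
With $s=\lfloor\eta/J\rfloor$, these conditions give
\begin{equation}\label{eq:s}
s\ge96J\log_2m\ge96J,\qquad q^s\ge\max\{\ell,m^{96J}\}.
\end{equation}

\subsection{Random Keys}

Both codes use a public table of random matrices, indexed by a set $\Keys$ of \emph{keys}. We show that for every error, almost all keys of the table behave like fresh random matrices. The two lemmas hold for all integers $1\le s\le\eta\le m$ that satisfy their hypotheses.

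\begin{definition}
A pair $(P,Q)\in\mathrm{GL}_m(\Fq)\times\mathrm{GL}_\eta(\Fq)$ \emph{exposes} a block $A$ if
\[
\rk\big((PAQ)^{[a]}\big)\ge\min\{\rk A,\,a-s\}\quad\text{for all }a\le\eta.
\]
\end{definition}

\begin{lemma}\label{lem:expose}
Let $(P_\kappa,Q_\kappa)$, $\kappa\in\Keys$, be independent uniform pairs of invertible matrices, where $2\eta|\Keys|\le q^{s-4}$. With probability at least $1-q^{-3m\eta}$, every block is exposed by all but at most $m\eta$ of the pairs.
\end{lemma}
\begin{IEEEproof}
Fix $A$ and $a$ with $r=\min\{\rk A,a-s\}>0$, and fix an $r$-dimensional subspace of the column space of $A$. For a nonzero vector $v$, the first $a$ entries of $Pv$ vanish with probability at most $q^{-a}$. By a union bound over the subspace, the first $a$ rows of $PA$ have rank at least $r$, except with probability $q^{r-a}\le q^{-s}$. We apply the same argument to $Q$ and the span of these rows. Summing over $a$, a uniform pair fails to expose $A$ with probability at most $2\eta q^{-s}$.

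Hence the probability that $m\eta$ pairs fail on a common block is at most
\[
q^{m\eta}\big(2\eta|\Keys|q^{-s}\big)^{m\eta}\le q^{-3m\eta}.
\]
\end{IEEEproof}

\begin{definition}
Let $(D_\kappa)_{\kappa\in\Keys}$ be blocks, called \emph{masks}, and let $F=(F_\kappa)_{\kappa\in\Keys}$ be any tuple of blocks. A key $\kappa$ is \emph{confusable under $F$} if there is a key $\kappa'\ne\kappa$ with
\[
\rk(F_\kappa+D_\kappa-D_{\kappa'})\le\eta-s.
\]
\end{definition}

\begin{lemma}\label{lem:mask}
Let $\mathcal F$ be a fixed set of at most $q^{2m\eta}$ tuples. Let the masks be independent and uniform, where $4|\Keys|^2\le q^{s^2-4}$. With probability at least $1-q^{-2m\eta}$, under every $F\in\mathcal F$ at most $2m\eta$ keys are confusable.
\end{lemma}
\begin{IEEEproof}
A block of rank at most $\eta-s$ annihilates an $s$-dimensional subspace of $\Fq^\eta$. For a uniform block, this has probability at most $4q^{s(\eta-s)-ms}\le4q^{-s^2}$.

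Suppose that $2m\eta$ keys are confusable under $F$. From each of them, draw one arc $\kappa\to\kappa'$ to a key that witnesses this. There are no loops, and all out-degrees are at most one. So the cycles of the underlying multigraph are disjoint, and each has at least two arcs. Deleting one arc per cycle leaves a forest with at least $m\eta$ arcs.

For a fixed forest, the differences $D_\kappa-D_{\kappa'}$ along its arcs are independent and uniform. A union bound over $F$ and over the forests with $m\eta$ arcs bounds the failure probability by
\[
q^{2m\eta}\big(4|\Keys|^2q^{-s^2}\big)^{m\eta}\le q^{-2m\eta}.
\]
\end{IEEEproof}

\subsection{Random Keys Attain the SP Bound in Polynomial Time}

We prove a statement that needs no budget. For an error word $E$, put
\[
\Gamma(E)=\frac1\ell\sum_{i=1}^\ell\Big(1-\frac{\rk E_i}{\eta}\Big)\Big(1-\frac{\rk E_i}{m}\Big).
\]
The summand is a convex and nonincreasing function of the rank on $[0,\eta]$. Hence $\wt(E)\le\rho n$ with $\rho\le1$ implies
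\begin{equation}\label{eq:jensen}
\Gamma(E)\ge(1-\rho)(1-\rho\eta/m).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond} and let $0<R<1$. The code constructed below has rate at least $R$. It can be sampled, encoded, and decoded in time polynomial in $\ell$, $m$, and $\log q$, where sampling takes expected polynomial time. With probability at least $1-q^{-\eta^2}$, the sampled code has the following property. For every message and every delayed jammer,
\[
P\Big(\text{wrong decoding and }\Gamma(E)\ge R+\tfrac{17}{J}\Big)\le2J^3e^{-\frac{\ell}{512J^4}}.
\]
\end{theorem}

By Lemmas~\ref{lem:complete} and \ref{lem:expose}, an error of rank $r$ costs about $r$ rows and $r$ columns of a block. Once the receiver knows what was sent there, it can read the rest of the block. We cut each block into nested hooks and assign consecutive hooks to consecutive Reed--Solomon codewords, starting at a random shift. A delayed jammer has to choose the rank without knowing the shift. It therefore damages all codewords about equally, and they can be decoded one after another.

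\subsubsection{Construction}
Put $M=\lfloor m/s\rfloor\ge J$, $m'=Ms$, and $\eta'=Js$. Then $m'\ge m-s$ and $\eta'\ge\eta-J\ge\eta-s$. We use only the upper left $m'\times\eta'$ part of each block. The other entries are sent as zero and are ignored by the decoder. In the construction and in Lemma~\ref{lem:good}, the symbols $X_i$ and $Y_i$ refer to this part. We write $E_i'$ for the corresponding part of $E_i$, and $r_i=\rk E_i'\le\rk E_i$.

We cut this part into an $M\times J$ array of $s\times s$ \emph{tiles}. Using fixed $\Fq$-bases, we identify a tile with an element of $\F_{q^{s^2}}$, and a row of a tile with an element of $\F_{q^s}$. For $1\le j\le J$, \emph{hook} $j$ consists of the tiles $(x,y)$ with $\min\{x,y\}=j$. It has
\[
h_j=M+J-2j+1\le2M
\]
tiles. The hooks $1,\dots,j$ together form the first $js$ rows and the first $js$ columns.

Let $N=96J^2m\eta$. The set $\Keys$ consists of $N$ \emph{control keys} and $N$ \emph{data keys}. For every key $\kappa$, we draw independent uniform matrices
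\[
P_\kappa\in\mathrm{GL}_{m'}(\Fq),\quad Q_\kappa\in\mathrm{GL}_{\eta'}(\Fq),\quad D_\kappa\in\Fq^{m'\times\eta'}.
\]
This table is part of the code and is known to the jammer.

By \eqref{eq:s}, we have $q^s\ge\ell$ and $q^{s^2}\ge q^{2s}\ge\ell MJ$. We fix distinct points $\beta_i\in\F_{q^s}$, one for each block, and distinct points $\alpha_{i,x,y}\in\F_{q^{s^2}}$, one for each tile of each block.

A message is a tuple $(f_{J+1},\dots,f_{J^2+1})$ of polynomials over $\F_{q^{s^2}}$ of degree less than
\[
k=\Big\lceil\frac{R\,\ell m\eta}{(J^2-J+1)s^2}\Big\rceil,
\]
so the rate is at least $R$. We set $f_z=0$ for all other $z$.

\subsubsection{Encoding}
For each block $i$, the encoder draws fresh coins $(g_i,\kappa_i)$. With probability $1/J$, the block is a \emph{control block}. Then $g_i=0$, and $\kappa_i$ is a uniform control key. Otherwise it is a \emph{data block}. Then the \emph{shift} $g_i$ is uniform in $\{1,\dots,J^2\}$, and $\kappa_i$ is an independent uniform data key. Each nonzero shift has probability
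\[
p=(1-1/J)/J^2\ge1/(2J^2).
\]

We split the blocks into $J$ consecutive \emph{windows} of length at most $3\ell/(2J)$, and put $b=\ell/(16J^2)\ge1$. The coins of one block take at most $(J^2+1)N\le m^4$ values. By \eqref{eq:s}, the coins of a window take at most $m^{6\ell/J}\le q^{sb}$ values. By a change of base, we encode the coins of window $w$ injectively as a polynomial $\varphi_w$ over $\F_{q^s}$ of degree less than $\lceil b\rceil$.

The \emph{content} $C_i\in\Fq^{m'\times\eta'}$ of block $i$ is defined as follows.
\begin{itemize}
\item In a data block, tile $(x,y)$ is $f_{g_i+\min\{x,y\}}(\alpha_{i,x,y})$.
\item In a control block of window $w$, the first $w-1<s$ rows of tile $(J,J)$ are $\varphi_1(\beta_i),\dots,\varphi_{w-1}(\beta_i)$. All other entries are zero.
\end{itemize}
The transmitted block is
\[
X_i=P_{\kappa_i}^{-1}C_iQ_{\kappa_i}^{-1}+D_{\kappa_i}.
\]

\subsubsection{Decoding}
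For a key $\kappa$, let $Z_i(\kappa)=P_\kappa(Y_i-D_\kappa)Q_\kappa$. For the true key,
\[
Z_i(\kappa_i)=C_i+\tilde E_i,\qquad\tilde E_i=P_{\kappa_i}E_i'Q_{\kappa_i}.
\]
The decoder has three steps. If a Reed--Solomon decoding fails, it outputs an arbitrary message.

\emph{Step 1.} For each $i$, it looks for a control key $\kappa$ with
\[
\rk(Y_i-D_\kappa)\le\eta'-3s.
\]
If there is one, it takes the first and applies the formula of Lemma~\ref{lem:complete} to the first $\eta'-s$ rows and columns of $Z_i(\kappa)$. It subtracts the result from $Z_i(\kappa)$. Tile $(J,J)$ of the difference is the \emph{report} of block $i$.

\emph{Step 2.} Window $w$ is \emph{accepted} if the later windows contain at least $4b$ reports. In this case, the decoder computes $\varphi_w$ from the $w$-th rows of these reports and reads off the coins of window $w$.

\emph{Step 3.} The decoder computes $f_z$ for $z=J+1,\dots,J^2+1$ in this order. For a given $z$, it considers each data block $i$ of an accepted window for which $j=z-g_i$ lies in $\{1,\dots,J\}$. The hooks $1,\dots,j-1$ of $C_i$ carry polynomials that are already known. Subtracting them from $Z_i(\kappa_i)$ gives the first $a=(j-1)s$ rows and columns of $\tilde E_i$. If
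\begin{equation}\label{eq:test}
\rk\tilde E_i^{[a]}<a-s,
\end{equation}
then the decoder completes $\tilde E_i$ by the formula of Lemma~\ref{lem:complete} and reads $h_j$ values of $f_z$ from hook $j$ of $Z_i(\kappa_i)-\tilde E_i$. Otherwise it skips the block. It decodes $f_z$ from all values collected.

\subsubsection{Analysis}
We apply the definitions and lemmas of the previous subsection to blocks of size $m'\times\eta'$. For such blocks $A$ and $C$, let $F^{A,C}$ be the tuple with
\[
F^{A,C}_\kappa=A+P_\kappa^{-1}CQ_\kappa^{-1}.
\]
We call block $i$ \emph{good} if $(P_{\kappa_i},Q_{\kappa_i})$ exposes $E_i'$ and $\kappa_i$ is not confusable under $F^{E_i',C_i}$. Otherwise it is \emph{bad}. We call it \emph{light} if $r_i\le\eta'-4s$.

\begin{lemma}\label{lem:good}
Let block $i$ be good.
\begin{itemize}
\item[(i)] If it is a data block, then it gives no report.
\item[(ii)] If it is a control block, then it gives either no report or tile $(J,J)$ of $C_i$. If it is also light, then it gives a report.
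\item[(iii)] Suppose that it is considered in Step~3, and that its coins and the earlier polynomials were decoded correctly. Then \eqref{eq:test} holds if and only if $r_i<(j-2)s$. In that case, all $h_j$ values are correct.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Since $\kappa_i$ is not confusable, we have $\rk(Y_i-D_\kappa)>\eta'-s$ for all $\kappa\ne\kappa_i$. So only $\kappa_i$ can pass the test of Step~1. This proves (i), because a data key is not tested.

For a control block, $\rk C_i\le s$. Hence $\rk(Y_i-D_{\kappa_i})$ differs from $r_i$ by at most $s$, and a light block passes the test. Whenever the test is passed, we have $r_i\le\eta'-2s$. Exposure then gives $\rk\tilde E_i^{[\eta'-s]}=r_i$. The first $\eta'-s$ rows and columns of $C_i$ vanish, so Lemma~\ref{lem:complete} returns $\tilde E_i$. This proves (ii).

For (iii), note that $a-s=(j-2)s$. If $r_i\ge a-s$, then exposure gives $\rk\tilde E_i^{[a]}\ge a-s$. If $r_i<a-s$, then it gives $\rk\tilde E_i^{[a]}=r_i$, so \eqref{eq:test} holds and Lemma~\ref{lem:complete} applies.
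\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The table has $2N\le m^4$ entries. The table and the two extension fields can be generated in expected polynomial time. The decoder performs $O(\ell(N+J))$ matrix computations and at most $J+J^2$ Reed--Solomon decodings, and $J^2\le\eta$. This gives the claim on the running time.

By \eqref{eq:s} and $|\Keys|\le m^4$, the hypotheses of Lemmas~\ref{lem:expose} and \ref{lem:mask} hold. We apply Lemma~\ref{lem:mask} to the tuples $F^{A,C}$, after conditioning on all $P_\kappa$ and $Q_\kappa$. Both conclusions hold except with probability $2q^{-2m'\eta'}\le q^{-\eta^2}$, where we used $m'\ge\eta'\ge3\eta/4$. We fix such a table, a message, and a delayed jammer.

Condition on the coins of the blocks before $i$. This fixes $E_i$, because the jammer is delayed. Conditioning also on $g_i$ fixes $C_i$, while $\kappa_i$ is still uniform among $N$ keys. Block $i$ is therefore bad with conditional probability at most
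\[
3m'\eta'/N\le1/(32J^2).
\]

Let $\psi(\lambda)=(M-\lambda)(J-\lambda)$ for $0\le\lambda\le J$, and let $\psi(\lambda)=0$ for $\lambda>J$. This function is nonincreasing. For an integer $\lambda$, it counts the tiles in the hooks $j>\lambda$. Put $\psi_i=\psi(r_i/s+4)$. Then $\psi_i\le MJ$, and $\psi_i=0$ unless block $i$ is light.

For $J+1\le z\le J^2+1$, let $V_{i,z}=h_j$ if block $i$ is a data block, $j=z-g_i$ lies in $\{1,\dots,J\}$, and $r_i<(j-2)s$. Otherwise let $V_{i,z}=0$. For every $j\in\{1,\dots,J\}$, the number $z-j$ is a possible shift. Hence, given the coins of the blocks before $i$, the mean of $V_{i,z}\in[0,2M]$ is
\[
p\,\psi(\lfloor r_i/s\rfloor+2)\ge p\,\psi_i.
\]

Consider the following events.
\begin{itemize}
\item[(A)] At most $b$ blocks are bad.
\item[(B)] For every $w$, if the windows after $w$ contain $L_w$ light blocks, then at least $L_w/J-8b$ of these are control blocks.
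\item[(C)] For all $z$ and $w$, we have $\sum_iV_{i,z}\ge p\sum_i\psi_i-pM\ell$, where both sums run over the first $w$ windows.
\end{itemize}
By \eqref{eq:azuma}, (A) fails with probability at most $e^{-\ell/(512J^4)}$. Each inequality in (B) fails with probability at most $e^{-\ell/(2J^4)}$. Each inequality in (C) fails with probability at most $e^{-p^2\ell/2}\le e^{-\ell/(8J^4)}$. There are at most $1+J+J^3\le2J^3$ conditions in total. It remains to show that (A), (B), (C), and $\Gamma(E)\ge R+17/J$ imply correct decoding.

By Lemma~\ref{lem:good}, only bad blocks give wrong reports. For an accepted window, the left side of \eqref{eq:RS} is thus at least $4b-2b\ge\lceil b\rceil$. So the coins of every accepted window are recovered.

Let $w^*$ be the largest $w$ with $L_w\ge\ell/J$, and let $w^*=0$ if there is none. Since $L_J=0$, we have $w^*<J$. By (A), (B), and Lemma~\ref{lem:good}(ii), every window $w\le w^*$ is followed by at least $16b-8b-b$ reports and is accepted. The windows after $w^*$ contain at most $5\ell/(2J)$ light blocks: at most $3\ell/(2J)$ in window $w^*+1$, and fewer than $\ell/J$ after it. These windows therefore contribute at most $5M\ell/2$ to $\sum_i\psi_i$.

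Now suppose that all polynomials before $f_z$ were decoded correctly. By Lemma~\ref{lem:good}(iii), a good block of an accepted window supplies $V_{i,z}$ correct values and no wrong ones. A bad block lowers the left side of \eqref{eq:RS} by at most $4M$ compared with this count. Since $4Mb\le pM\ell/2$, the left side of \eqref{eq:RS} is, by (C), at least
\begin{equation}\label{eq:score}
p\Big(\sum_{i=1}^\ell\psi_i-\big(\tfrac52+1+\tfrac12\big)M\ell\Big)
=p\Big(\sum_{i=1}^\ell\psi_i-4M\ell\Big).
\end{equation}

For $0\le r\le\eta$, we have
\[
s^2\psi(r/s+4)\ge(m-r)(\eta-r)-10sm.
\]
Indeed, for $r\le\eta-5s$ the left side is at least $(m-r-5s)(\eta-r-5s)$, and otherwise the right side is negative. We apply this with $r=\rk E_i\ge r_i$. Using $sM\le m$ and $s\le\eta/J$, we obtain
\[
\frac{s^2}{\ell m\eta}\Big(\sum_{i=1}^\ell\psi_i-4M\ell\Big)\ge\Gamma(E)-\frac{14}{J}\ge R+\frac3J.
\]
Let $c=(J^2-J+1)s^2/(\ell m\eta)\le1/\ell$. We have $p(J^2-J+1)\ge1-2/J$ and $R+3/J\le\Gamma(E)\le1$. So $c$ times \eqref{eq:score} is at least
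\[
(1-2/J)(R+3/J)\ge R+1/J\ge R+c\ge ck.
\]
Hence \eqref{eq:RS} holds and $f_z$ is recovered. Induction on $z$ completes the proof.
\end{IEEEproof}

\begin{remark}
If $\ell$, $\eta$, and $m$ grow proportionally, we may take $J=\lfloor\ell^{1/5}\rfloor$. By \eqref{eq:jensen}, the gap to the SP bound is then $O(\ell^{-1/5})$, with error probability $e^{-\Omega(\ell^{1/5})}$. Neither the encoder nor the decoder needs to know the budget.
\end{remark}

\subsection{Masked Random Linear Codes Attain the Singleton Bound}

An online jammer can learn the shift of the current block before it chooses the error, so the preceding analysis does not apply. We now add to a random linear codeword masks that authenticate the message. The two metric facts behind the proof are that a unit of rank costs at most $m+\eta\le2m$ symbols in list decoding, and that two differently masked blocks typically differ by a matrix of almost full rank.

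\begin{theorem}\label{thm:online}
Assume \eqref{eq:cond} and $1-2t/n-7/J>0$. The code constructed in the proof has rate at least $1-2t/n-7/J$. With probability at least $1-q^{-\eta^2}$ over its choice, its error probability against online jammers with budget $t$ is at most
\[
\ell q^{4J}e^{-2\ell/J^2}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\Delta=\lceil\ell/J\rceil$ and $k=\ell-\lceil2t/\eta\rceil-6\Delta$. The messages are the vectors $u\in\Fq^K$ with $K=km\eta$. The rate is
\[
k/\ell\ge1-2t/n-6/J-7/\ell\ge1-2t/n-7/J.
\]

Let $\mathbb H$ be the smallest extension field of $\Fq$ with $|\mathbb H|\ge J(\ell+2)m\eta$. By \eqref{eq:s}, $|\mathbb H|\le q^{2s}$. We take $\Keys=\mathbb H^2$ and define
\[
\kappa(u,\theta)=\Big(\theta,\ \textstyle\sum_{j=1}^Ku_j\theta^{j-1}\Big),\qquad\theta\in\mathbb H.
\]
We draw uniform masks $D_\kappa\in\Fq^{m\times\eta}$ and uniform $\Fq$-linear maps $G_i\colon\Fq^K\to\Fq^{m\times\eta}$, all independently. The encoder draws independent uniform coins $\theta_i\in\mathbb H$ and sends
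\[
X_i=G_i(u)+D_{\kappa(u,\theta_i)}.
\]

For a candidate message $v$, let
\[
d_i(v)=\min_{\theta\in\mathbb H}\rk\big(Y_i-G_i(v)-D_{\kappa(v,\theta)}\big).
\]
For $k+\Delta\le a\le\ell$, put
\[
T_a=\tfrac\eta2(a-k-\Delta),\qquad S_a=t-T_a+\tfrac\eta2,
\]
and let $\mathcal L_a$ be the set of all $v$ with $\sum_{i\le a}d_i(v)\le T_a$. We say that $v$ \emph{passes at $a$} if $v\in\mathcal L_a$ and $\sum_{i>a}d_i(v)\le S_a$. The decoder finds the smallest $a$ at which some message passes and outputs such a message. If there is none, it outputs an arbitrary message.

We first fix a suitable code. Since $4|\Keys|^2\le q^{8s+2}\le q^{s^2-4}$, Lemma~\ref{lem:mask} applies to the set of constant tuples. We fix masks that satisfy its conclusion. Let $\mathcal B_a$ be the set of all sums of an $a$-tuple of masks and an $a$-tuple of blocks of total rank at most $T_a$. There are at most $q^{2mr}$ blocks of rank $r$. Also $(\eta+1)|\Keys|\le q^{5s}\le q^{m\eta/(2J)}$. Hence
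\[
|\mathcal B_a|\le\big((\eta+1)|\Keys|\big)^\ell q^{2mT_a}\le q^{m\eta(a-k)-mn/(2J)}.
\]

We bound the lists by the argument of Zyablov and Pinsker \cite{ZP}. The images of linearly independent messages under $(G_1,\dots,G_a)$ are independent and uniform. For a fixed $a$-tuple $y$, the probability that $4J$ linearly independent messages have their images in $y-\mathcal B_a$ is thus at most
\[
\big(q^K|\mathcal B_a|q^{-m\eta a}\big)^{4J}\le q^{-2mn}.
\]
We sum over $y$ and $a$. Except with probability $\ell q^{-mn}$, we have $|\mathcal L_a|\le q^{4J}$ for all $a$ and all received words. The total failure probability is at most $q^{-2m\eta}+\ell q^{-mn}\le q^{-\eta^2}$. We fix such a code, a message $u$, and an online jammer with budget $t$.

Let $e_a=\sum_{i\le a}\rk E_i$. Since $T_\ell\ge t$, there is a smallest $a^*\ge k+\Delta$ with $e_{a^*}\le T_{a^*}$. For $k+\Delta<a\le a^*$, we have
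\[
e_a\ge e_{a-1}>T_{a-1}=T_a-\eta/2.
\]
The bound $e_a\ge T_a-\eta/2$ also holds for $a=k+\Delta$. Hence
\begin{equation}\label{eq:suffix}
\textstyle\sum_{i>a}\rk E_i\le S_a\qquad\text{for }k+\Delta\le a\le a^*.
\end{equation}
In particular, $u$ passes at $a^*$. The decoder can therefore err only if some $v\ne u$ passes at some $a\le a^*$.

We say that block $i$ \emph{separates} $v$ if
\[
\rk\big(X_i-G_i(v)-D_{\kappa(v,\theta)}\big)>\eta-s\quad\text{for all }\theta\in\mathbb H.
\]
Suppose that $v\ne u$ passes at $a\le a^*$, and that exactly $\sigma$ of the blocks $i>a$ separate $v$. By \eqref{eq:suffix}, the triangle inequality, and the definition of $k$,
\[
\sigma(\eta-s)\le2S_a\le\eta(\ell-a-5\Delta+1).
\]
Since $\sigma s\le\ell\eta/J\le\eta\Delta$, this gives $\sigma\le\ell-a-3\Delta$. So at least $3\Delta$ of the blocks $i>a$ fail to separate $v$.

For a fixed $v\ne u$, whether block $i$ separates $v$ depends only on $\theta_i$. If it does not, then either $\kappa(u,\theta_i)=\kappa(v,\theta_i)$, or $\kappa(u,\theta_i)$ is confusable under the constant tuple $G_i(u-v)$. The first case holds for fewer than $K$ values of $\theta_i$, and the second for at most $2m\eta$. So the blocks fail to separate $v$ independently, each with probability at most
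\[
(K+2m\eta)/|\mathbb H|\le1/J.
\]
By \eqref{eq:azuma}, at least $3\Delta$ of them fail with probability at most $e^{-2\ell/J^2}$.

Finally, the jammer is online, so $\mathcal L_a$ is determined by $\theta_1,\dots,\theta_a$ and is independent of the later coins. A union bound over all $a$ and all $v\in\mathcal L_a\setminus\{u\}$ proves the claim.
\end{IEEEproof}

\subsection{Capacities}

For a sequence of parameters $(\ell,m,\eta,t)$ and a class of jammers, the \emph{capacity} is the supremum of all $R\ge0$ for which there are codes of rate at least $R$ whose error probability tends to zero.

\begin{theorem}\label{thm:capacity}
Fix $q$, $\xi\ge1$, and $0\le\rho\le1$. Let $\ell,\eta\to\infty$ with $\log\ell=o(\eta)$, $m/\eta\to\xi$, and $t/n\to\rho$.
\begin{itemize}
\item[(i)] Against delayed jammers with budget $t$, the capacity is $(1-\rho)(1-\rho/\xi)$. Every smaller rate is attained with polynomial-time encoding and decoding.
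\item[(ii)] Against online jammers with budget $t$, the capacity is $\max\{0,1-2\rho\}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Every fixed $J\ge4$ eventually satisfies \eqref{eq:cond}. For fixed $J$ and $q$, the error bounds of Theorems~\ref{thm:main} and \ref{thm:online} tend to zero. Together with \eqref{eq:jensen}, they show that all rates below the stated values are attained. At any larger rate, the lower bound of Theorem~\ref{thm:SP} tends to $1$ in case (i), and that of Theorem~\ref{thm:Singleton} tends to $1/2$ in case (ii).
\end{IEEEproof}

\begin{remark}
Transposing the blocks covers the case $m<\eta$. For $0<\xi<1$ and $\rho\le\xi$, the two capacities are $(1-\rho)(1-\rho/\xi)$ and $\max\{0,1-2\rho/\xi\}$.
\end{remark}

\subsection{Numerical Comparison}

Table~\ref{tab:rates} compares the two capacities with the GV rate of \cite{OPB} at relative distance $2\rho$. The entries are limits and do not depend on $q$. We have not optimized the constants, and our finite-length bounds are useful only for very large parameters.

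\begin{table}[ht]
\centering
\caption{Asymptotic rates for errors of relative weight $\rho$}
\label{tab:rates}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{$m=\eta$}&\multicolumn{3}{c}{$m=2\eta$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$\rho$&GV&online&delayed&GV&online&delayed\\
\midrule
0.10&0.640&0.800&0.810&0.720&0.800&0.855\\
0.25&0.250&0.500&0.563&0.375&0.500&0.656\\
0.40&0.040&0.200&0.360&0.120&0.200&0.480\\
0.60&0&0&0.160&0&0&0.280\\
\bottomrule
\end{tabular}
\end{table}

For $\rho\le1/2$, the online capacity exceeds the GV rate by $2\rho(1-2\rho)/\xi$. Hiding the current block from the jammer gains a further $\rho-\rho(1-\rho)/\xi$, which is $\rho^2$ for square blocks. For $1/2\le\rho<1$, this single block of delay decides whether any positive rate is possible.

\end{document}
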